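# The Price of Adaptation in Nonparametric Contextual Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with continuous actions, adversarial losses that are smooth and strongly convex in the action, and policies in a reproducing kernel Hilbert space (RKHS). Corcoran, Pareek, Yang and Ravikumar state an $O(\sqrt{\log^3(T)/T})$ average regret bound for one known kernel. Its constant stays bounded only when the Gram matrix of the contexts has bounded rank.

We give a polynomial-time algorithm that competes with every policy in $M$ arbitrary RKHSs at once against an oblivious adversary. It does not know the right kernel, its spectrum, or the norm of the policy. For Sobolev policies of any unknown smoothness $\nu>p/2$ on $p$-dimensional contexts, its average regret is
$$O\big((\log T/T)^{2\nu/(4\nu+p)}\big).$$
This is optimal up to a constant factor. The logarithm can be removed when the policy class is known, but every algorithm that adapts must pay it. Against an adaptive adversary, adaptation costs a power of $T$.

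## 1 Introduction

An agent that sees only the loss of its chosen action must pay for information by deviating from the action it believes is best. In a contextual bandit, the right amount of deviation depends on how complicated the map from contexts to good actions is. A simple policy can be learned from slight perturbations, while a rough one needs larger and more expensive ones.

Corcoran et al. proposed to model this map, for continuous actions, as an element of an RKHS. The model avoids a parametric form, but it leaves the kernel and the scale of the policy to be chosen. In supervised learning such choices can be left to the data. Under bandit feedback they determine which data are collected, and in many bandit problems adapting to them is polynomially expensive.

This paper makes three contributions.

1. For a known kernel, we replace the eigenvalue dependence in Theorem 4 of Corcoran et al. by a log-determinant. Where their bound applies, ours is smaller by a factor $\log T$ and also holds against adaptive adversaries (Theorem 1).
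2. Our main result, Theorem 2, removes the need to know the kernel, the log-determinant or the scale. Contexts and losses are arbitrary fixed sequences, and no realizability is assumed.
3. For Sobolev policies, we prove that both bounds are sharp up to constants, and that obliviousness is necessary for the second (Theorem 3).

## 2 Related Work

The analysis draws on zeroth order optimization and on model selection. We first review the problem and then these two areas. Table 1 summarizes the results.

**Notation.** Actions lie in $\mathbb R^n$, with Euclidean norm $|\cdot|$, and there are $T\ge2$ rounds. Given positive semidefinite kernels $k_1,\dots,k_M$, let $\mathcal H_j$ be the space of $\mathbb R^n$-valued functions whose coordinates lie in the RKHS of $k_j$. The squared norm $\|f\|_j^2$ is the sum of the squared norms of the coordinates. For an interval $I$ of rounds with contexts $s_t$, put
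$$K_{I,j}=(k_j(s_t,s_{t'}))_{t,t'\in I},\qquad \Gamma_j(I)=\log\det(\mathrm{Id}+K_{I,j}).$$
The quantity $\Gamma_j(I)$ is nondecreasing in $I$. Unless stated otherwise, $c$ denotes an absolute constant that may change between lines.

| Result | Policy class | Adversary | Average regret |
|---|---|---|---|
| Corcoran et al. | RKHS, $\lambda_k=\Omega(1)$ | oblivious | $O(\sqrt{\log^3(T)/T})$ |
| Theorem 1 | RKHS, $\lambda_k=\Omega(1)$ | either | $O(\sqrt{\log(T)/T})$ |
| Corollary 1(a), Theorem 3(a) | Sobolev, known | either | $\Theta(T^{-e_\nu})$ |
| Corollary 1(b), Theorem 3(b) | Sobolev, unknown | oblivious | $\Theta((\log T/T)^{e_\nu})$ |
| Theorem 3(c) | Sobolev, unknown | adaptive | worse by a power of $T$ |

Table 1: Here $e_\nu=2\nu/(4\nu+p)$, and $\lambda_k$ is defined in Section 2.1.

### 2.1 Contextual Bandits with Continuous Actions

The constant in the bound of Corcoran et al. grows polynomially in $1/\lambda_k$, where $\lambda_k$ is the least positive eigenvalue of the Gram matrix. Since their loss is averaged over rounds, the relevant matrix is $K/T$. When $k(s,s)\le1$ its trace is at most one, so its rank is at most $1/\lambda_k$. Their optimization step also assumes that each round's loss is strongly convex in the feature weights, which fails when there is more than one feature. We adopt their problem but use none of their results.

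Akhavan et al. (2024) obtain minimax rates under a different assumption, namely that the loss itself is Hölder in the context with a known exponent at most one. Eldowa and Gaillard (2026) treat Lipschitz losses and a known nonparametric policy class under two-point feedback.

### 2.2 Zeroth Order Optimization

Without contexts, smooth and strongly convex losses admit average regret $\tilde O(n/\sqrt T)$ (Agarwal et al., 2010), and this is tight (Shamir, 2013). General convex losses admit $\tilde O(n^{3/2}/\sqrt T)$ (Bakhtiari et al., 2026). Suggala et al. (2024) allow degenerate curvature, which covers linear policies with $d$ parameters, at the rate $\tilde O(d^{5/2}/\sqrt T)$.

We perturb the action rather than the parameters, using the identity of Flaxman et al. (2005). For $u$ uniform on the unit sphere and $v$ uniform on the unit ball,
$$\mathbb E\big[(n/\delta)\,\ell(x+\delta u)\,u\big]=\mathbb E\,\nabla\ell(x+\delta v).\tag{1}$$

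Our base learner combines the following known components:

- the forecaster of Vovk (2001) and Azoury and Warmuth (2001), whose kernel form is studied by Jézéquel et al. (2019);
- one expert per starting time (Hazan and Seshadhri, 2009);
- multiplicative weights with individual learning rates (Gaillard et al., 2014);
- quadratic surrogate losses (van Erven and Koolen, 2016).

### 2.3 Model Selection

Unknown smoothness has a polynomial price in continuum-armed bandits (Hadiji, 2019), in kernel bandits (Liu and Singh, 2023), and in finite-armed contextual bandits with a margin condition (Gur et al., 2019).

Combining bandit algorithms by corralling (Agarwal et al., 2017) has a similar cost. If the simplest class is to have total regret $\sqrt T$, a class of complexity $D$ gets $D\sqrt T$ instead of $\sqrt{DT}$. Marinov and Zimmert (2021) show that this tradeoff is unavoidable for general policy classes against adaptive adversaries. Our Theorem 3(c) borrows their idea of ending a phase as soon as the learner has learned something. Qian and Wei (2026) and Zhang (2026) show that obliviousness permits adaptation to an unknown number of switches in multi-armed bandits.

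The closest idea to ours is due to Foster et al. (2019). Following Kong and Valiant (2018), they exploit the fact that the benefit of a $D$-dimensional model can be estimated from about $\sqrt D$ samples. They treat finitely many actions and stochastic linear rewards, and do not reach the rate of the best model. We also use exponentially increasing commitments, as in Even-Dar et al. (2008). The logarithmic price that we find parallels the one in adaptive pointwise estimation (Lepski, 1990).

## 3 Adaptive Nonparametric Contextual Bandit Optimization

In round $t$ the agent sees $s_t$, plays $a_t\in\mathbb R^n$, and observes only $\ell_t(a_t)$. An *oblivious* adversary fixes all pairs $(s_t,\ell_t)$ in advance. An *adaptive* adversary may choose $(s_t,\ell_t)$ using the earlier rounds. The average regret against a fixed policy $f$ is
$$R_T(f)=\frac1T\,\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(f(s_t))\big).$$
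Against an oblivious adversary, $f$ may be the best policy in hindsight. The model includes a fixed loss $\ell_t=\ell(s_t,\cdot)$, with or without bounded additive noise that is independent of the action.

**Assumption 1.** *Each $\ell_t:\mathbb R^n\to\mathbb R$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.*

**Assumption 2.** *For each $t$, $|\nabla\ell_t(0)|\le1$, and $|\ell_t(a)|\le C$ whenever $|a|\le2$.*

The two constants equal to $1$ only fix the units of actions and losses, so $\kappa$ is the condition number. The assumptions imply that $\kappa,C\ge1$ and that each $\ell_t$ is minimized in the unit ball. They also give
$$|\nabla\ell_t(x)|\le2\kappa\quad\text{if }|x|\le1,\qquad \langle\nabla\ell_t(x),x\rangle\ge0\quad\text{if }|x|=1.\tag{2}$$

Our method has two parts. The first learns at a prescribed exploration radius and sets aside half of its observations. The second uses those observations to choose the radius.

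---

**Algorithm 1** Kernel Bandit Regression

**Given:** kernels $k_1,\dots,k_M$ and nondecreasing radii $\delta_t\le1/\kappa$, supplied online.

**Notation:** $\sigma_t=2nC/\delta_t$ and $Y_t=2^{10}\sigma_t$.

In each round $t$:

1. For each $j$, create an expert $e=(j,t)$ with weight $w_e=1$ and rate $\eta_e=1/(16Y_t^2)$.
2. Observe $s_t$. Each expert $e=(j,t_0)$ finds the minimizer $h\in\mathcal H_j$ of
$$\|h\|_j^2+|h(s_t)|^2+\sum_{t_0\le t'<t}|h(s_{t'})-y_{t'}|^2.$$
It predicts $z_t^e$, the projection of $h(s_t)$ onto the ball of radius $Y_t$.
3. Set $z_t=\sum_e\eta_ew_ez_t^e\big/\sum_e\eta_ew_e$. Let $x_t$ be its projection onto the unit ball.
4. Draw a uniform unit vector $u_t$ and an independent fair bit $b_t$. Play $a_t=x_t+\delta_tu_t$ and set
$$\hat g_t=b_t\frac{2n}{\delta_t}\ell_t(a_t)u_t,\qquad \check g_t=(1-b_t)\frac{2n}{\delta_t}\ell_t(a_t)u_t.$$
5. Set $y_t=x_t-2^9\hat g_t$. Multiply each $w_e$ by $1+2\eta_e\langle z_t-y_t,z_t-z_t^e\rangle$.

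---

We need a measure of what the learner is missing. For sequences $x,v$ in $\mathbb R^n$ and $\varepsilon>0$, define the *gap*
$$S^\varepsilon_{I,j}(x,v)=\max_{h\in\mathcal H_j}\Big\{\sum_{t\in I}\langle v_t,x_t-h(s_t)\rangle-\varepsilon Q(h)\Big\},\qquad Q(h)=\sum_{t\in I}|x_t-h(s_t)|^2+\|h\|_j^2 .$$
For the gradients $g_t=\nabla\ell_t(x_t)$, the gap is a quadratic proxy for the regret against $\mathcal H_j$ on $I$. We estimate it from the reserved observations by
$$\widehat S_{I,j}=S^{1/8}_{I,j}(x,\check g)-2\sum_{t\in I}P_{tt}|\check g_t|^2,\qquad P=K_{I,j}(\mathrm{Id}+K_{I,j})^{-1}.$$

Put $N=\lceil\log_2T\rceil$, $H=\lceil T/N\rceil$ and $L=\log\big(9M(T+1)^{N+3}\big)$. Divide the rounds into at most $N$ consecutive *blocks*, each of length at most $H$. For integers $i\ge0$, let
$$D_i=4^iL,\qquad r_i=\kappa nC\sqrt{HD_i},\qquad \delta(i)=\kappa^{-1}\sqrt{r_i/H},\qquad \tau_i=A\kappa^2r_i,$$
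where $A$ is a sufficiently large absolute constant. The *levels* are the integers $i\ge0$ with $r_i\le H$, and none exceeds $N$. If there are no levels, the agent always plays $0$.

---

**Algorithm 2** Audited Kernel Bandit Regression

Run Algorithm 1 afresh in each block. Each level $l\ge1$ has an *auditor*, which is either on or off. In round $t$, use the radius $\delta(i_t)$, where $i_t$ is the highest level whose auditor is on, or $0$ if none is on.

Auditor $l$ keeps an integer score $m$, initially $-N$, which carries over between blocks. It begins a *trial* in each round that starts a block or follows one of its own alarms. A trial proceeds as follows.

1. With probability $q(m)=\frac12\min\{2^m,1\}$, the auditor is on for the rest of the block. Otherwise it is off for this trial.
2. If it is off, then after each round $t$ it examines every interval $I=[t_0,t]$ inside the trial and every $j$ with $\Gamma_j(I)\le D_l$. It raises an *alarm* if one such pair satisfies
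$$\widehat S_{I,j}\ge\theta_l(I):=\tau_l+\sum_{1\le l'<l}\tau_{l'}\cdot\#\{\text{alarms of auditor }l'\text{ at rounds in }I\}.$$
Within a round, auditors are processed in increasing order of level.
3. An alarm ends the trial and increases $m$ by one. A trial that reaches the end of the block without an alarm decreases $m$ by one.
4. If $m$ reaches $N$, the auditor *locks*: it holds no more trials and is on in all later rounds.

---

Both algorithms use polynomially many kernel evaluations and arithmetic operations in $M$, $n$ and $T$.

### 3.1 Convergence Results

**Notation.** Let $X_I=\kappa^2\sum_{t\in I}\delta_t^2$. This bounds both the cost of exploration on $I$ and the total squared bias of the estimator (1). With $\sigma(i)=2nC/\delta(i)$, every level satisfies
$$\sigma(i)^2D_i=4r_i,\qquad \sigma(0)^2\sqrt{D_iL}=4r_i,\qquad \kappa^2D_i\le r_i.\tag{3}$$

**Learning at a given radius.** The first lemma controls the gap on any interval.

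**Lemma 1.** *Run Algorithm 1 with deterministic radii against a possibly adaptive adversary. Fix $I=[t_0,t_1]$, $j$ and $L'\ge\log(2MT)$. With probability at least $1-2e^{-L'}$,*
$$S^{1/256}_{I,j}(x,g)\le c\big(\sigma_{t_0}^2(\Gamma_j(I)+L')+X_I\big).$$

**Theorem 1 (Known Complexity).** *Let $M=1$, and suppose that a bound $\Gamma\ge\Gamma_1([1,T])$ is known. There is a polynomial-time algorithm such that, even against an adaptive adversary, every $f\in\mathcal H_1$ satisfies*
$$R_T(f)\le c\Big(\frac{\|f\|_1^2}{T}+\kappa nC\sqrt{\frac{\Gamma+\log T}{T}}\Big).$$

*Proof.* Let $L'=\log(2T)$ and $\delta^2=\kappa^{-1}nC\sqrt{(\Gamma+L')/T}$. If $\delta>1/\kappa$, always playing $0$ suffices, since it gives $R_T(f)\le1/2$. Otherwise run Algorithm 1 with radius $\delta$ for all $T$ rounds. Strong convexity gives
$$\sum_t\big(\ell_t(x_t)-\ell_t(f(s_t))\big)\le S^{1/256}_{[1,T],1}(x,g)+\|f\|_1^2.$$
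The left side never exceeds $2\kappa T$, so the failure event of Lemma 1 contributes at most $2\kappa$ to its expectation. By smoothness, playing $a_t$ instead of $x_t$ adds at most $\kappa\delta^2T/2$. Now substitute $\delta$ in Lemma 1. □

To compare with Corcoran et al., suppose that $k(s,s)\le1$ and that the positive eigenvalues of $K/T$ are at least $\lambda_k$. Then we may take $\Gamma=\lambda_k^{-1}\log(1+T)$. The best policy $f^*$ does no worse than the zero policy, so strong convexity gives $\sum_t|f^*(s_t)|^2\le4T$. Its minimum-norm version therefore has squared norm at most $4/\lambda_k$. For fixed $\lambda_k$, Theorem 1 thus gives $O(\sqrt{\log T/T})$ against the whole RKHS.

**Auditing at the smallest radius.** By Lemma 1, learning a class of complexity $D$ costs about $\sigma^2D$. The next lemma shows that its gap can be estimated with error about $\sigma^2\sqrt{DL}$. By (3), the *smallest* radius therefore suffices to audit every level.

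**Lemma 2.** *Let the adversary be oblivious. Run Algorithm 1 on a block with radii $\delta(i_t)$, where $(i_t)$ is a deterministic nondecreasing sequence of levels. Fix $j$ and an interval $I$ in the block. With probability at least $1-7e^{-L}$, every level $l$ with $\Gamma_j(I)\le D_l$ satisfies*
$$S^{1/4}_{I,j}(x,g)-c(r_l+X_I)\le\widehat S_{I,j}\le S^{1/16}_{I,j}(x,g)+c(r_l+X_I).$$

Detection alone is not enough, because an opportunity may disappear just after it is detected. The random trials of Algorithm 2 address this. They make the expected cost of excess exploration smaller than the expected gain over the comparator. This leads to the main result.

**Theorem 2 (Adaptive Nonparametric Contextual Bandits).** *Suppose Assumptions 1 and 2 hold and the adversary is oblivious. Let $\Gamma_j$ be the largest value of $\Gamma_j(I)$ over the blocks $I$. Algorithm 2 satisfies, simultaneously for all $j$ and all $f\in\mathcal H_j$,*
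$$R_T(f)\le c\left(\frac{\|f\|_j^2\log T}{T}+\kappa^3nC\sqrt{\frac{(\Gamma_j+\log M+\log^2T)\log T}{T}}\right).$$

The proofs are in the appendix. The algorithm receives only the kernels and $n,\kappa,C,T$. Including the rescaled kernels $k/\lambda$ for dyadic $\lambda$ optimizes the tradeoff between the two terms for every $f$ at once.

For a fixed policy and $M\le T$, the rate is $O(\sqrt{\log^3T/T})$ whenever $\Gamma_j=O(\log^2T)$. This covers the Gaussian kernel on a bounded interval (Srinivas et al., 2010), where distinct contexts force $\lambda_k\le1/T$.

## 4 Sobolev Policies and Lower Bounds

We now evaluate the bounds on a family where they can be matched. Let contexts lie on the torus $[0,1)^p$. For $\nu>p/2$, the Sobolev space of order $\nu$ is the RKHS of
$$k_\nu(s,s')=\sum_{\omega\in\mathbb Z^p}(1+|\omega|^2)^{-\nu}\cos(2\pi\langle\omega,s-s'\rangle).$$
Let $\mathcal F(\nu,B)$ be the set of policies of norm at most $B$, and put
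$$e_\nu=\frac{2\nu}{4\nu+p},\qquad \psi(T)=B^{2p/(4\nu+p)}\Big(\frac{n^2}{T}\Big)^{e_\nu}.$$
In this section all parameters other than $T$ are fixed, $T$ is sufficiently large, and constants may depend on the fixed parameters.

**Corollary 1.**

*(a) If $\nu$ and $B$ are known, one can ensure $R_T(f)=O(\psi(T))$ uniformly over $\mathcal F(\nu,B)$, even against adaptive adversaries.*

*(b) There is a list of kernels, depending only on $p$ and $T$, with the following property. For every $\nu>p/2$ and $B>0$, Algorithm 2 has $R_T(f)=O(\psi(T/\log T))$ uniformly over $\mathcal F(\nu,B)$ against oblivious adversaries.*

**Theorem 3 (Lower Bounds).** *Let $\kappa\ge1$, $C\ge5$ and $0<\gamma<1/2$, and consider any algorithm.*

*(a) For some oblivious adversary and some $f\in\mathcal F(\nu,B)$, $R_T(f)=\Omega(\psi(T))$.*

*(b) Suppose $R_T(0)\le T^{-e_\nu-\gamma}$ against every oblivious adversary. Then for some oblivious adversary and some $f\in\mathcal F(\nu,B)$, $R_T(f)=\Omega(\psi(T/\log T))$.*

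*(c) Suppose $R_T(0)\le T^{-e_\nu-\gamma}$ against every adaptive adversary. Then for some adaptive adversary and some $f\in\mathcal F(\nu,B)$, $R_T(f)=\Omega(T^{-e_\nu+\gamma/2})$.*

The zero policy belongs to every Sobolev ball, and $e_\nu$ increases with $\nu$. Hence an algorithm that is minimax up to logarithms for even one smoothness $\nu'>\nu$ satisfies the hypothesis of (b) for some $\gamma$. No such algorithm can improve on Corollary 1(b) by more than a constant factor. Part (c) shows in the same way that, against adaptive adversaries, no algorithm is minimax up to logarithms for two different smoothnesses.

## 5 Conclusion

For smooth and strongly convex losses, an agent facing an oblivious adversary need not know the kernel or the complexity of the policy. On Sobolev classes, the price of adaptation is to replace $T$ by $T/\log T$ in the minimax rate, and this is sharp up to constants.

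Our guarantees are in expectation. We have not optimized the running time or the dependence on $\kappa$, and we do not claim that the term $\log^2T$ in Theorem 2 is necessary.

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

A. Akhavan, K. Lounici, M. Pontil, and A. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

C. Corcoran, H. Pareek, I. Yang, and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

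K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

Y. Gur, A. Momeni, and S. Wager. Smoothness-adaptive contextual bandits. arXiv:1910.09714, 2019.

H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

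R. Jézéquel, P. Gaillard, and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*, 2019.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

Y. Liu and A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. arXiv:2304.13830, 2023.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

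N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. *COLT*, 2024.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

# Appendix

## A Preliminary Inequalities

In Appendices A–C we fix $I=[t_0,t_1]$ and $j$, omit them as subscripts, and write $\Gamma=\Gamma_j(I)$. Sums over time run over $I$.

The gap is nonincreasing in $\varepsilon$, and its definition gives
$$S^{\varepsilon+\varepsilon'}(x,v+v')\le S^\varepsilon(x,v)+S^{\varepsilon'}(x,v'),\qquad S^\varepsilon(x,v)\le\frac1{4\varepsilon}\sum_t|v_t|^2.\tag{4}$$

**Regression.** For arbitrary labels $y_t$, let $z_t$ be the prediction of expert $(j,t_0)$ before projection. The Vovk–Azoury–Warmuth bound states that
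$$\sum_t|z_t-y_t|^2\le\min_h\Big\{\sum_t|h(s_t)-y_t|^2+\|h\|^2\Big\}+\Delta\tag{5}$$
with $\Delta=\Gamma\max_t|y_t|^2$.

We recall the proof, starting with one coordinate. Work in the span of the features $\phi_t=k_j(s_t,\cdot)$, and put
$$A_t=\mathrm{Id}+\sum_{t'\le t}\phi_{t'}\otimes\phi_{t'},\qquad v_t=\sum_{t'\le t}y_{t'}\phi_{t'},\qquad \Lambda_t=\langle v_t,A_t^{-1}v_t\rangle.$$
Then $z_t=\langle\phi_t,w\rangle$ for $w=A_t^{-1}v_{t-1}$, and
$$\Lambda_{t-1}\ge2\langle v_{t-1},w\rangle-\langle w,A_{t-1}w\rangle=\langle v_{t-1},A_t^{-1}v_{t-1}\rangle+z_t^2.$$
Expanding $\Lambda_t$ now gives
$$(z_t-y_t)^2\le y_t^2-\Lambda_t+\Lambda_{t-1}+y_t^2\langle\phi_t,A_t^{-1}\phi_t\rangle.$$
The last inner product equals $1-\det A_{t-1}/\det A_t$, which is at most $\log(\det A_t/\det A_{t-1})$. The minimum in (5) for this coordinate is $\sum_ty_t^2-\Lambda_{t_1}$. Summing over rounds and coordinates proves (5).

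**From regression to gaps.** If $y_t=x_t-v_t/(2\varepsilon)$, then for every $z$,
$$\langle v_t,x_t-z\rangle-\varepsilon|x_t-z|^2=\varepsilon\big(|x_t-y_t|^2-|z-y_t|^2\big).$$
Hence any predictions that satisfy (5) for these labels, with any $\Delta$, also satisfy
$$S^\varepsilon(x,v)\le\varepsilon\Delta+\sum_t\big(\langle v_t,x_t-z_t\rangle-\varepsilon|x_t-z_t|^2\big).\tag{6}$$

**Martingale noise.** Let $\omega_t$ be martingale differences with $|\omega_t|\le\sigma$, and let $v_t$ be predictable. By Hoeffding's lemma, $\exp\sum_t\big(\lambda\langle\omega_t,v_t\rangle-\lambda^2\sigma^2|v_t|^2/2\big)$ has expectation at most one. Take $\lambda=2\varepsilon/\sigma^2$. With probability at least $1-e^{-L'}$,
$$\sum_t\langle\omega_t,v_t\rangle\le\varepsilon\sum_t|v_t|^2+\frac{\sigma^2L'}{2\varepsilon}.\tag{7}$$

Suppose also that $s_t$ and $x_t$ are predictable, $|x_t|\le1\le\sigma$, and $\varepsilon\le1/2$. The labels $x_t-\omega_t/(2\varepsilon)$ have norm at most $\sigma/\varepsilon$, and the resulting predictions are predictable. Combining (5)–(7), with probability at least $1-e^{-L'}$,
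$$S^\varepsilon(x,\omega)\le\sigma^2(\Gamma+L')/\varepsilon.\tag{8}$$

**Bias.** Let $\bar g_t$ be the right side of (1) for $\ell_t$, $x_t$ and $\delta_t$. Smoothness and (2) give
$$\sum_t|\bar g_t-g_t|^2\le X_I,\qquad |\bar g_t|\le3\kappa.\tag{9}$$

## B Proof of Lemma 1

We have $|\hat g_t|\le\sigma_t$. Therefore $y_t$, $z_t^e$ and $z_t$ all have norm at most $Y_t$, which is nonincreasing in $t$. Put $\rho_t^e=2\langle z_t-y_t,z_t-z_t^e\rangle$. Then
$$|\eta_e\rho_t^e|\le\tfrac12,\qquad \eta_e(\rho_t^e)^2\le|z_t-z_t^e|^2.$$
In particular, the weights stay positive. The definition of $z_t$ gives $\sum_e\eta_ew_e\rho_t^e=0$, so each update preserves the total weight. Thus no weight exceeds $MT$.

Take $e=(j,t_0)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\sum_t\big(|z_t-y_t|^2-|z_t^e-y_t|^2\big)=\sum_t\big(\rho_t^e-|z_t-z_t^e|^2\big)\le\frac1{\eta_e}\sum_t\log(1+\eta_e\rho_t^e)\le16Y_{t_0}^2\log(MT).$$
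Projecting the expert's prediction cannot increase its distance to $y_t$. So the aggregate predictions $z_t$ satisfy (5) with $\Delta=Y_{t_0}^2(\Gamma+16L')$.

Apply (6) with $\varepsilon=2^{-10}$ and $v=\hat g$. Decompose
$$\hat g_t=g_t+(\bar g_t-g_t)+\omega_t.$$
By (1), the $\omega_t$ are martingale differences, and $|\omega_t|\le2\sigma_{t_0}$. The three parts contribute to $\sum_t\langle\hat g_t,x_t-z_t\rangle$ as follows.

- The first contributes at most zero, by (2). Indeed, either $z_t=x_t$, or $|x_t|=1$ and $z_t-x_t$ is a positive multiple of $x_t$.
- The second contributes at most $\frac\varepsilon2\sum_t|x_t-z_t|^2+cX_I$, by (9).
- The third contributes at most $\frac\varepsilon2\sum_t|x_t-z_t|^2+c\sigma_{t_0}^2L'$, by (7).

Hence $S^\varepsilon(x,\hat g)\le c(\sigma_{t_0}^2(\Gamma+L')+X_I)$. Finally, (4) gives
$$S^{3\varepsilon}(x,g)\le S^\varepsilon(x,\hat g)+S^\varepsilon(x,-\omega)+S^\varepsilon(x,g-\bar g).$$
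Bound the second term by (8), and the third by (4) and (9). Since $3\varepsilon\le1/256$, the claim follows. We excluded two events, each of probability at most $e^{-L'}$. □

## C Proof of Lemma 2

It suffices to treat the least level $l$ with $\Gamma\le D_l$. Write $\sigma=\sigma(0)$. The eigenvalues of $P$ are $\lambda/(1+\lambda)$, where $\lambda$ ranges over the eigenvalues of $K$. Therefore
$$0\preceq P\preceq\mathrm{Id},\qquad \|P\|_F^2\le\operatorname{tr}P\le\Gamma\le D_l.$$

Condition on all bits $b_t$ in the block, and on those directions $u_t$ for which $b_t=1$. This determines every $x_t$, because the radii and losses are deterministic and Algorithm 1 never uses $\check g$. Conditionally, the $\check g_t$ are independent with means $\mu_t=2(1-b_t)\bar g_t$. Put $\xi_t=\check g_t-\mu_t$. Then $|\xi_t|\le2\sigma$ and $|\mu_t|\le6\kappa$.

Let $h^*$ attain $S^{1/8}(x,\mu)$, and write $\|w\|_*^2=\sum_t|w(s_t)|^2+\|w\|^2$. Replacing $h^*$ by $h^*+w$ lowers that objective by exactly $\|w\|_*^2/8$. Also,
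$$\max_w\Big\{-\sum_t\langle\xi_t,w(s_t)\rangle-\tfrac18\|w\|_*^2\Big\}=2\sum_{t,t'}P_{tt'}\langle\xi_t,\xi_{t'}\rangle.$$
It follows that $\widehat S=S^{1/8}(x,\mu)+E_1+E_2+E_3$, where
$$E_1=\sum_t\langle\xi_t,x_t-h^*(s_t)\rangle,\qquad E_2=-2\sum_tP_{tt}\big(2\langle\xi_t,\mu_t\rangle+|\mu_t|^2\big),\qquad E_3=2\sum_{t\ne t'}P_{tt'}\langle\xi_t,\xi_{t'}\rangle.$$

**The linear terms.** Apply (7) conditionally, with both signs, and then (3). Outside four events of probability at most $e^{-L}$ each,
$$|E_1|\le Q(h^*)/64+cr_l,\qquad |E_2|\le c(\kappa^2D_l+\sigma^2L)\le cr_l.$$

**The quadratic term.** We use the moment form of the Hanson–Wright inequality (see Rudelson and Vershynin, 2013). For independent uniform signs $\chi_t$, a symmetric matrix $U$ with zero diagonal, and $L\ge1$,
$$\Big(\mathbb E\Big|\sum_{t,t'}U_{tt'}\chi_t\chi_{t'}\Big|^L\Big)^{1/L}\le c\big(\sqrt L\,\|U\|_F+L\|U\|_{\rm op}\big).$$

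Let $\xi'$ be a conditionally independent copy of $\xi$. Since $E_3$ has no diagonal terms, $E_3(\xi)=\mathbb E_{\xi'}E_3(\xi-\xi')$. By Jensen's inequality and symmetry, the $L$-th moment of $E_3/2$ is at most that of the sum above, with $U$ the off-diagonal part of the entrywise product $P\circ G$. Here $G$ is the Gram matrix of the vectors $\xi_t-\xi_t'$.

The entries of $G$ are at most $16\sigma^2$ in absolute value, so $\|U\|_F\le16\sigma^2\sqrt{D_l}$. The Schur product theorem gives
$$0\preceq P\circ G\preceq\mathrm{Id}\circ G\preceq16\sigma^2\mathrm{Id},$$
so $\|U\|_{\rm op}\le16\sigma^2$. By Markov's inequality and (3), outside one more event of probability at most $e^{-L}$,
$$|E_3|\le c\sigma^2(\sqrt{D_lL}+L)\le cr_l.$$

**Combining the bounds.** We have shown that $|\widehat S-S^{1/8}(x,\mu)|\le Q(h^*)/64+cr_l$. This implies
$$S^{10/64}(x,\mu)-cr_l\le\widehat S\le S^{7/64}(x,\mu)+cr_l.\tag{10}$$
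The upper bound follows by evaluating the objective of $S^{7/64}$ at $h^*$. For the lower bound, every $h$ satisfies $Q(h^*)\le2Q(h)+2\|h-h^*\|_*^2$, and hence
$$S^{1/8}(x,\mu)-\frac{Q(h^*)}{64}\ge\sum_t\langle\mu_t,x_t-h(s_t)\rangle-\frac{10}{64}Q(h)+\frac6{64}\|h-h^*\|_*^2.$$

Now remove the conditioning and write $\mu_t=g_t+(\bar g_t-g_t)+\omega_t$, where $\omega_t=(1-2b_t)\bar g_t$. These are martingale differences of norm at most $3\kappa$. By (8) and (3), $S^{1/64}(x,\pm\omega)\le cr_l$ outside two further events. By (4) and (9), $S^{1/64}(x,\pm(\bar g-g))\le cX_I$. Subadditivity gives
$$S^{7/64}(x,\mu)\le S^{5/64}(x,g)+c(r_l+X_I),\qquad S^{12/64}(x,g)\le S^{10/64}(x,\mu)+c(r_l+X_I).$$
Together with (10) and monotonicity in $\varepsilon$, this proves the lemma. □

## D Proof of Theorem 2

The constants $c,c_1,c_2,c_3\ge1$ in this proof do not depend on $A$.

Fix $j$ and $f\in\mathcal H_j$. Let $i\ge1$ be the least integer with $D_i\ge\Gamma_j$ and $\tau_i\ge\|f\|_j^2$. By minimality,
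$$\tau_i\le2\|f\|_j^2+2A\kappa^3nC\sqrt{H(\Gamma_j+L)}.$$
Since $NH\le2T$, it suffices to prove $TR_T(f)\le cN\tau_i$. Every action has norm at most $2$, so each round contributes at most $9\kappa/2$. The claim is therefore immediate if $r_i>H$, and we assume from now on that $i$ is a level.

Each auditor has at most $N$ trials without an alarm, one per block. Its score starts at $-N$ and never exceeds $N$, so it raises at most $3N$ alarms.

**The good event.** Within a block the level is nondecreasing, so it follows one of at most $(T+1)^N$ sequences. Run Algorithm 1 with each of these sequences, using the same $(u_t,b_t)$. The actual run is one of these runs.

Let $\mathcal E$ be the event that the conclusions of Lemma 1 (with $L'=L$) and Lemma 2 hold for all these runs, all intervals inside a block, and all kernels. Then
$$\mathbb P(\mathcal E^c)\le9MT^2(T+1)^Ne^{-L}\le1/T.$$
Steps 1–4 take place on $\mathcal E$.

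Write $f_t=f(s_t)$, $X=X_{[1,T]}$ and $\mathrm{Reg}=\sum_{t=1}^T(\ell_t(x_t)-\ell_t(f_t))$. For an interval $I$, define
$$V_I=\sum_{t\in I}|x_t-f_t|^2,\qquad G_I=\sum_{t\in I}\langle g_t,x_t-f_t\rangle-\frac{V_I}4,\qquad Z_I=|G_I|+\frac{V_I}4.$$

**Step 1: a regret bound with a negative term.** We claim that every family $\mathcal J$ of disjoint intervals satisfies
$$\mathrm{Reg}\le c_1\big((N+|\mathcal J|)\tau_i+X\big)-\sum_{I\in\mathcal J}Z_I.\tag{11}$$

First take any family $\mathcal K$ of disjoint intervals. Cut its members at block boundaries and after the alarms of auditor $i$. This produces at most $|\mathcal K|+4N$ pieces. Every interval $I$ inside a block has $\Gamma_j(I)\le D_i$ and
$$G_I\le S^{1/4}_{I,j}(x,g)+\tau_i/4.$$
There are two kinds of pieces $I$.

- Auditor $i$ is on throughout $I$. Then Lemma 1 and (3) give $G_I\le c(\tau_i+X_I)$.
- $I$ lies in a single trial in which auditor $i$ is off. The last round of $I$ contributes at most $|g_t|^2\le4\kappa^2$ to $G_I$. The rest of $I$, if nonempty, was examined without an alarm. Lemma 2 then gives $G_I\le\theta_i(I)+c(\tau_i+X_I)$.

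The pieces are disjoint, so the quantities $\theta_i(I)-\tau_i$ sum to at most $3N\sum_{l<i}\tau_l\le3N\tau_i$. Hence
$$\sum_{I\in\mathcal K}G_I\le c\big((N+|\mathcal K|)\tau_i+X\big).\tag{12}$$

Let $\mathcal J^-$ consist of the members of $\mathcal J$ with $G_I<0$. Apply (12) to the at most $|\mathcal J|+1$ intervals forming the complement of $\bigcup\mathcal J^-$. Apply it again to $\mathcal J\setminus\mathcal J^-$. Adding the two inequalities gives
$$G_{[1,T]}+\sum_{I\in\mathcal J}|G_I|\le c_1\big((N+|\mathcal J|)\tau_i+X\big).$$
Strong convexity gives $\mathrm{Reg}\le G_{[1,T]}-V_{[1,T]}/4$, and (11) follows.

**Step 2: comparison with a deterministic gap.** For any kernel index $j'$, write
$$S^\varepsilon_{I,j'}[x]=S^\varepsilon_{I,j'}(x,g),\qquad S^\varepsilon_{I,j'}[f]=S^\varepsilon_{I,j'}\big((f_t),(\nabla\ell_t(f_t))\big).$$
The second quantity is deterministic because the adversary is oblivious. We claim that
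$$S^{1/16}_{I,j'}[x]\le S^{1/64}_{I,j'}[f]+c\kappa^2Z_I,\qquad S^{1/64}_{I,j'}[f]\le S^{1/256}_{I,j'}[x]+c\kappa^2Z_I.\tag{13}$$

For $y,y',z\in\mathbb R^n$ we have
$$|y-z|^2\ge\tfrac12|y'-z|^2-|y-y'|^2,\qquad \kappa|y-y'||y'-z|\le\tfrac\varepsilon4|y'-z|^2+\tfrac{\kappa^2}\varepsilon|y-y'|^2.$$
With smoothness, these give
$$\begin{aligned}\langle\nabla\ell_t(y),y-z\rangle-\varepsilon|y-z|^2\le{}&\langle\nabla\ell_t(y'),y'-z\rangle-\tfrac\varepsilon4|y'-z|^2\\&+\langle\nabla\ell_t(y),y-y'\rangle+\big(\tfrac{\kappa^2}\varepsilon+\varepsilon\big)|y-y'|^2.\end{aligned}$$
Take $z=h(s_t)$, and take $(y,y')$ to be $(x_t,f_t)$ or $(f_t,x_t)$. Sum over $I$, subtract $\varepsilon\|h\|_{j'}^2$, and maximize over $h$. The error terms are bounded by $V_I\le4Z_I$ and
$$\Big|\sum_{t\in I}\langle g_t,x_t-f_t\rangle\Big|\le Z_I,\qquad \sum_{t\in I}\langle\nabla\ell_t(f_t),f_t-x_t\rangle\le Z_I+\kappa V_I.$$
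This proves (13).

**Step 3: hits and false alarms.** Call an interval $I$ inside a block *$l$-rich* if some $j'$ has $\Gamma_{j'}(I)\le D_l$ and $S^{1/64}_{I,j'}[f]\ge\tau_l/2$. Call a trial of auditor $l$ *rich* if an $l$-rich interval lies between its first round and the end of its block. Whether a trial is rich depends only on its starting round.

A *hit* is a rich trial in which the auditor is on. A *false alarm* is an alarm in a trial that is not rich.

For a hit, choose such an $l$-rich interval $I$. The level is at least $l$ throughout $I$. By (13), Lemma 1 and (3),
$$\tau_l/2\le c(r_l+X_I)+c\kappa^2Z_I.$$

For a false alarm, choose an interval $I$ that triggered it. This interval is not $l$-rich. By Lemma 2 and (13),
$$\theta_l(I)\le\tau_l/2+c(r_l+X_I)+c\kappa^2Z_I.$$

Take $A$ large enough that $cr_l\le\tau_l/4$ in both inequalities. Give the chosen interval the weight $W(I)=\tau_l$ for a hit and $W(I)=\theta_l(I)$ for a false alarm. In both cases,
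$$\tau_l\le W(I)\le c_2\kappa^2(Z_I+X_I).\tag{14}$$

**Step 4: selecting disjoint intervals.** Put $c_3=2c_1c_2$, and call a level $l$ *high* if $\tau_l\ge c_3\kappa^2\tau_i$. Let $\Psi_1$ be the sum of $\tau_l$ over all hits at high levels. Let $\Psi_2$ be the corresponding sum over false alarms, and put $\Psi=\Psi_1+\Psi_2$.

Each auditor has at most one hit per block. In each block with a hit at a high level, select the interval of the highest such hit. The selected intervals are disjoint. Since $\tau_l$ doubles with $l$, their total weight is at least $\Psi_1/2$.

For the false alarms at high levels, go through their intervals in decreasing order of level. Select an interval if it is disjoint from those already selected. Intervals of the same level are disjoint, so every rejected interval meets a selected interval of higher level.

Consider a selected interval $I$ of level $l$ and the lower-level intervals that meet it. Those that end inside $I$ contribute at most $\theta_l(I)-\tau_l$ to $\Psi_2$. The others contain the last round of $I$. There is at most one of them per level, so they contribute at most $\tau_l$. Including $I$ itself, the total is at most $2W(I)$. The selected intervals therefore have total weight at least $\Psi_2/2$.

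One of these two families, call it $\mathcal J$, has total weight at least $\Psi/4$. Each of its members satisfies $c_1\tau_i\le W(I)/(2c_2\kappa^2)$, by the definition of a high level. Substituting (14) in (11), and using $\sum_{I\in\mathcal J}X_I\le X$, gives
$$\mathrm{Reg}+\frac{\Psi}{8c_2\kappa^2}\le c_1N\tau_i+(c_1+1)X\qquad\text{on }\mathcal E.\tag{15}$$

**Step 5: the cost of exploration.** Define $\Phi(m)=2^m$ for $m\le0$ and $\Phi(m)=1+m$ for $m\ge0$. Then
$$\Phi(m+1)-\Phi(m)=2q(m),\qquad \Phi(m)-\Phi(m-1)\ge q(m).$$
Fix an auditor, and let $q$ denote the probability used in each of its trials. Telescoping $\Phi$ along its scores gives, on every sample path,
$$\sum_{\text{trials}}q+N\cdot\mathbf 1\{\text{it locks}\}\le2^{-N}+3\sum_{\text{trials with an alarm}}q.$$

The expectation of the left side bounds the expected number of blocks in which the auditor is ever on. The last sum is at most the number of false alarms plus the sum of $q$ over rich trials. Richness is determined before the trial's coin is tossed. Hence the expected sum of $q$ over rich trials equals the expected number of hits.

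Now $X=\sum_tr_{i_t}/H$. Every level that is not high has $r_l\le c_3\kappa^2r_i\le c_3\tau_i$. Also $2^{-N}\sum_lr_l\le2H/T\le2$. Therefore
$$\mathbb EX\le c_3N\tau_i+2+\frac{3\,\mathbb E\Psi}{A\kappa^2}.\tag{16}$$

**Step 6: conclusion.** On every sample path, $\mathrm{Reg}\le2\kappa T$ and $\Psi\le4N\sum_l\tau_l\le16A\kappa^2T$. So $\mathcal E^c$ contributes at most $cA\kappa\le c\tau_i$ to the expectation of the left side of (15).

Each $u_t$ is centered and independent of $(x_t,\delta_t)$, so smoothness gives $TR_T(f)\le\mathbb E\,\mathrm{Reg}+\mathbb EX$. By (15) and (16),
$$TR_T(f)\le cN\tau_i+\Big(\frac{3(c_1+2)}A-\frac1{8c_2}\Big)\frac{\mathbb E\Psi}{\kappa^2}.$$
The last term is nonpositive once $A\ge24c_2(c_1+2)$. □

## E Proof of Corollary 1

Here and in Appendix F, constants may depend on the fixed parameters.

Consider the kernel $k_\nu/\lambda$ on at most $h$ contexts, where $h\ge\lambda$. In the Fourier basis, its feature covariance has diagonal entries at most $(h/\lambda)(1+|\omega|^2)^{-\nu}$. Hadamard's inequality, applied to finite truncations, and comparison with an integral give
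$$\log\det(\mathrm{Id}+K/\lambda)\le\sum_{\omega\in\mathbb Z^p}\log\Big(1+\frac h\lambda(1+|\omega|^2)^{-\nu}\Big)\le c(h/\lambda)^{p/(2\nu)}.$$
The constant is locally bounded in $\nu>p/2$.

Under this kernel, a policy in $\mathcal F(\nu,B)$ has squared norm at most $\lambda B^2$. The choice $\lambda=h\psi(h)/B^2$ gives
$$\frac{\lambda B^2}{h}=\frac n{\sqrt h}\Big(\frac h\lambda\Big)^{p/(4\nu)}=\psi(h).$$
Theorem 1 with $h=T$ proves (a). The logarithmic term is of lower order because $e_\nu<1/2$.

For (b), use the kernels $k_{\nu'}/\lambda'$ with
$$\nu'\in\{p/2+1/N,\ p/2+2/N,\ \dots,\ p/2+N\},\qquad \lambda'\in\{1,2,4,\dots,2^N\}.$$
Take $h=H$. For large $T$, the list contains a pair with $\nu-1/N\le\nu'\le\nu$ and $\lambda/2\le\lambda'\le\lambda$. This pair does not increase the squared norm. It increases the log-determinant bound by a factor of at most $cT^{c/N}=O(1)$. Theorem 2 then gives
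$$R_T(f)=O\big(\psi(H)+\sqrt{\log^3T/T}\big)=O(\psi(T/\log T)).\qquad\square$$

## F Proof of Theorem 3

We draw the adversary at random and bound the mean regret from below. Some realization is then at least as bad. We may assume that the actions have finite second moments, since otherwise the mean regret is infinite.

**Interpolation.** Let $d=(2R+1)^p$ for an integer $R\ge1$, and let $s^1,\dots,s^d$ be the uniform grid on the torus. Any values $v_1,\dots,v_d\in\mathbb R^n$ are interpolated by a trigonometric polynomial with frequencies in $[-R,R]^p$. By Parseval's identity, its squared Sobolev norm is at most
$$c\,d^{2\nu/p}\max_k|v_k|^2.\tag{17}$$

**Information about a sign.** Let $\zeta_t$ be independent with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and let $\chi$ be an independent uniform sign. Suppose that the observation in round $t$ is a known quantity plus $\zeta_t-\alpha\chi v_t$, where $v_t$ is also known before the observation. Let $\hat\chi_t$ be the posterior mean of $\chi$ after round $t$. Then
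$$\mathbb E\hat\chi_t^2\le20\alpha^2\,\mathbb E\sum_{t'\le t}v_{t'}^2.\tag{18}$$

To see this, let $w=(1+\hat\chi_{t-1})/2$, and let $\varphi_\pm$ be the two possible densities of the next observation. The conditional second moment of $\hat\chi_t-\hat\chi_{t-1}$ equals
$$\int\frac{4w^2(1-w)^2(\varphi_+-\varphi_-)^2}{w\varphi_++(1-w)\varphi_-}\le\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le2\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le2\pi^2\alpha^2v_t^2.$$
The last step holds because the densities differ by a shift of $2\alpha v_t$ and $\int((\sqrt\varphi)')^2=\pi^2/4$. Summing the orthogonal martingale increments proves (18).

**Parts (a) and (b).** Draw independent uniform $\chi_1,\dots,\chi_d\in\{\pm1\}^n$, and let $n\alpha^2\le1$. Cycle through the grid in $\bar q=\lceil T/d\rceil$ passes, the last possibly incomplete. We will have $d\le T$, so $\bar q\le2T/d$. At context $s^k$, use the loss
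$$\ell_t(a)=\tfrac12|a|^2-\alpha\langle\chi_k,a\rangle+\zeta_t.$$
This adversary is oblivious and satisfies the assumptions with $\kappa=1$ and $C=5$. Let $f$ interpolate the values $\alpha\chi_k$.

Let $E_q$ be the expectation of $\sum_t|a_t|^2$ over the first $q$ passes. Let $\Delta_q$ be the expected total regret against the zero policy over those passes. The expected total regret against $f$ is
$$Tn\alpha^2/2+\Delta_{\bar q}.\tag{19}$$

Apply (18) to each sign $\chi$ separately, revealing all other signs and the agent's random seed in advance. Here $v_t$ is the corresponding action coordinate when that sign's context occurs, and is zero otherwise. We have
$$\mathbb E[\alpha\chi v_t]=\mathbb E[\alpha\hat\chi_{t-1}v_t]\le\tfrac14\mathbb Ev_t^2+\alpha^2\mathbb E\hat\chi_{t-1}^2.$$
Each context occurs at most once per pass. Summing over the signs and the rounds in which their contexts occur yields
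$$\Delta_q\ge\tfrac14E_q-20\alpha^4\sum_{q'<q}E_{q'}.\tag{20}$$

For a parameter $\Lambda\in[1,\log T]$, choose
$$\alpha^4=\frac{\Lambda d}{160T},\qquad d\asymp\Big(\frac{B^4T}{n^2\Lambda}\Big)^{p/(4\nu+p)}.$$
By (17), a sufficiently small constant in the choice of $d$ ensures $f\in\mathcal F(\nu,B)$. Moreover, $n\alpha^2\asymp\psi(T/\Lambda)$ and $80\alpha^4\bar q\le\Lambda$.

For (a), take $\Lambda=1$. Since $E_q$ is nondecreasing, (20) gives $\Delta_{\bar q}\ge0$. Now (19) proves the claim.

For (b), put $\rho=T^{1-e_\nu-\gamma}$. Consider the oblivious adversary that follows the first $q$ passes and then uses the loss $|a|^2/2$. The later rounds contribute nonnegative regret against the zero policy. So the hypothesis gives $\Delta_q\le\rho$ for every $q$.

Set $F_q=\rho+20\alpha^4\sum_{q'<q}E_{q'}$. By (20), $E_q\le4F_q$, and hence $F_{q+1}\le(1+80\alpha^4)F_q$. Consequently
$$\Delta_{\bar q}\ge-F_{\bar q}\ge-\rho e^\Lambda.$$
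Take $\Lambda=\frac\gamma2\log T$. By (19), the average regret against $f$ is at least
$$\Omega(\psi(T/\log T))-T^{-e_\nu-\gamma/2}.$$
The second term is of lower order.

**Part (c).** Keep $\rho=T^{1-e_\nu-\gamma}$. Draw independent uniform scalar signs $\chi_1,\dots,\chi_{d-1}$, and let $\alpha\le4/5$. The adversary proceeds through phases $k=1,\dots,d-1$. In phase $k$ it presents $s^k$ and the loss
$$\ell_t(a)=\tfrac12|a|^2-\alpha(\chi_k-\hat\chi_{k,t-1})\,a^{(1)}+\zeta_t.$$
Here $a^{(1)}$ is the first coordinate of $a$, and $\hat\chi_{k,t}$ is the posterior mean of $\chi_k$ given the actions and observed losses through round $t$. The likelihood factors over the signs, so revealing the other signs or the agent's seed does not change this posterior. Thus (18) applies.

A phase ends as soon as $|\hat\chi_{k,t}|>1/4$. After the last phase, the adversary presents $s^d$ with the loss $|a|^2/2$. The assumptions again hold with $\kappa=1$ and $C=5$.

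The linear term of each loss has conditional mean zero. The expected total regret against the zero policy is therefore $\frac12\mathbb E\sum_t|a_t|^2$. This is nonnegative, and it is at most $\rho$ by hypothesis. By (18),
$$\sum_k\mathbb E\hat\chi_{k,T}^2\le40\alpha^2\rho.$$
Each completed phase contributes more than $1/16$ to $\sum_k\hat\chi_{k,T}^2$. Choose $\alpha^2=(d-1)/(1280\rho)$. By Markov's inequality, all phases are completed with probability at most $1/2$.

Let $f$ interpolate $(\alpha\chi_k,0,\dots,0)$ at $s^k$ for $k<d$, and $0$ at $s^d$. In every round of phase $k$,
$$\ell_t(0)-\ell_t(f(s_t))=\alpha^2\big(\tfrac12-\chi_k\hat\chi_{k,t-1}\big)\ge\alpha^2/4.$$
After the last phase this difference is zero. The expected average regret against $f$ is thus at least $\alpha^2/8$.

Take $d\asymp\rho^{p/(2\nu+p)}$, with a constant small enough that (17) gives $f\in\mathcal F(\nu,B)$. Since $2\nu>p$,
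$$\alpha^2\asymp\rho^{-2\nu/(2\nu+p)}=T^{-e_\nu+2\nu\gamma/(2\nu+p)}\ge T^{-e_\nu+\gamma/2}.\qquad\square$$
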